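# Universal Approximation for Spiking Transformers Without Simulating Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal approximation theorem of Guo, Wu and Yiu states that spiking transformers approximate every Lipschitz permutation-equivariant map on $n$ tokens of dimension $d$ to accuracy $\varepsilon$. It allows $O(\log(1/\varepsilon))$ layers, $O(n^2d/\varepsilon^2)$ heads and $O(n^2d_k^2/\varepsilon^2)$ timesteps. We give a short proof that uses no other approximation theorem. A spiking transformer with one attention layer can compute any equivariant function of its input spike counts *exactly*, so only the encoder causes error. The proof works for every leak and threshold. It gives constant depth, $T=O(nd/\varepsilon^2)$ timesteps and $O(n^2d\log T)$ heads.

## I. Introduction

Spiking transformers replace the real-valued activations of self-attention by binary spike trains [2]. Guo, Wu and Yiu [1] asked how much expressive power survives this change. Their main expressivity result [1, Theorem 7] is the following. For every Lipschitz permutation-equivariant $f$, compact $\mathcal K\subset[0,1]^{n\times d}$ and $\varepsilon>0$, some spiking transformer with

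$$L=O(\log(1/\varepsilon)),\qquad H=O(n^2d/\varepsilon^2),\qquad T=O(n^2d_k^2/\varepsilon^2) \tag{1}$$

layers, heads and timesteps satisfies $\sup_{\mathbf X\in\mathcal K}\|f(\mathbf X)-f_{\rm spike}(\mathbf X)\|_F<\varepsilon$. Here $d_k$ is the head dimension. Layer widths and weights are unrestricted.

Their argument first approximates $f$ by a conventional transformer, citing [3]. It then simulates that transformer with spikes, using Taylor series and coincidence circuits for exponentials, lateral inhibition for normalization, and a limiting construction for ReLU. Finally it adds up the errors of all layers.

None of this simulation is needed. A token arrives as one of finitely many spike trains, so it is enough to tell these trains apart. This paper makes three contributions.

**(C1) A lookup table from three spiking layers.** Leaky integrate-and-fire (LIF) neurons can turn distinct spike trains into linearly independent vectors. Every function of a train then becomes linear (Lemma 2).

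**(C2) Exact representation.** Two lookup tables, with one attention layer between them, compute any equivariant function of the spike counts (Theorem 4).

**(C3) Universal approximation.** One Lipschitz estimate then gives the theorem of [1], with all three bounds in (1) and explicit constants (Theorem 5).

The whole proof is in Section IV. Section V adds a matching lower bound on $T$ for independent spikes.

## II. Related Work

**SNN Expressivity.** Nguyen et al. [4] prove universality of discrete-time LIF networks from the fact that an LIF neuron run for one step is a threshold gate. Their inputs are analog. A rate-coded input is spread over many steps, so leak and reset must be controlled, and Lemma 1 extends their observation to that setting. Lynch and Wang [5] convert temporal spike information into spatial codes. Hundrieser et al. [6] represent classes of spike-train functions exactly. These two works use other neuron models and are the closest predecessors of Lemma 2. The last stage of that lemma is the classical argument for interpolating finitely many points by projecting and sorting them; see, for example, [7].

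**Transformer Theory.** The plan of encoding each token, summing the codes and decoding the sum comes from Deep Sets [8]. Alberti et al. [9] compute the sum with a single uniform attention layer, and Siegel et al. [10] obtain approximation rates this way. Theorem 4 follows the discrete proof in [9]. Yun et al. [3] prove approximation in $L^p$, $p<\infty$, with depth growing as a power of the grid resolution. This differs from the uniform, logarithmic-depth statement attributed to them in [1]. We need neither statement.

**Spiking Transformers.** Spiking self-attention was introduced in Spikformer [2]. Yuan et al. [11] give upper bounds on its combinatorial capacity. We know of no argument for (1) other than the one in [1].

**Standard Tools.** Lemma 3 is the usual random construction of codes for the adder channel [12]. Averaging over permutations to enforce equivariance is also standard [13]. Our contribution is the LIF construction in Lemmas 1 and 2 and its use to prove (1).

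## III. Preliminaries

### A. Notation

The rows of $\mathbf X\in[0,1]^{n\times d}$ are the tokens. A *train* is a sequence $x=(x_1,\dots,x_T)$ of binary row vectors of a fixed length. Its *rate* and its *trace* at time $t$ are

$$\bar x=\frac1T\sum_{t=1}^T x_t,\qquad z_t(x)=\sum_{r=1}^t\beta^{t-r}x_r,$$

where $\beta$ is the leak defined next.

### B. Spiking Neuron Model

Fix any leak $\beta\in(0,1)$ and threshold $v>0$. As in [1], a neuron driven by currents $I_t$ obeys

$$u_t=\beta u_{t-1}+I_t-v\,s_{t-1},\qquad s_t=\Theta(u_t-v), \tag{2}$$

with $u_0=s_0=0$ and $\Theta(a)=\mathbf 1[a\ge0]$. We write $\mathrm{SN}$ for the entrywise map from currents to spikes. An *LIF layer* applies $\mathrm{SN}$ to the currents $x_t\mathbf W+\mathbf b$. Its weights and biases are the same for all tokens and times.

A *rate encoding* turns each input entry $\xi\in[0,1]$ into spikes with $\mathbb E\,\bar s=\xi$ [1, Definition 1]. We give explicit bounds for two standard choices.

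- **Regular encoding:** $s_t=\lfloor t\xi+U\rfloor-\lfloor(t-1)\xi+U\rfloor$, with a phase $U$ uniform on $[0,1)$. Here $T\bar s=\lfloor T\xi+U\rfloor$, so $|\bar s-\xi|<1/T$ for every phase.
- **Bernoulli encoding:** all spikes are independent, and $\mathbb P[s_t=1]=\xi$. Here $\mathbb E(\bar s-\xi)^2\le 1/(4T)$.

We write $\bar{\mathbf S}^X$ for the $n\times d$ matrix of rates of the encoded input.

### C. Spiking Self-Attention

We use the attention head of [1]. On input $\mathbf S$ it forms $\mathbf S^Q=\mathrm{SN}(\mathbf S\mathbf W^Q)$, and likewise $\mathbf S^K$ and $\mathbf S^V$, each with $d_k$ channels. It then computes

$$\mathbf A=\frac1T\sum_{t=1}^T\mathbf S^Q_t(\mathbf S^K_t)^\top,\qquad \mathbf S^{\rm out}=\mathrm{SN}\Big(\mathbf A\cdot\frac1T\sum_{t=1}^T\mathbf S^V_t\Big). \tag{3}$$

Each head may choose the threshold of its output neurons. This amounts to a per-head choice of the scaling factor of [2], and the proof in [1] also chooses thresholds. Section VI removes even this freedom. All other neurons have threshold $v$.

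An *attention layer* returns its input together with the outputs of its $H$ heads. This is the usual additive skip connection, with the heads writing to channels that were silent. A *spiking transformer* of depth $L$ consists of $L$ layers, each an LIF layer or an attention layer, followed by a token-wise linear readout of the final rates.

### D. Regularity Conditions

**Assumption 1.** The set $\mathcal K\subset[0,1]^{n\times d}$ is nonempty and compact. The map $f:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ is *equivariant*: $f(\mathbf{PX})=\mathbf Pf(\mathbf X)$ for all permutation matrices $\mathbf P$. It is $L_f$-Lipschitz in the Frobenius norm.

We use the Lipschitz condition only on $\mathcal K^*=\bigcup_{\mathbf P}\mathbf P\mathcal K$. We do not need the further hypothesis of [1] that rates stay away from $0$ and $1$.

## IV. Universal Approximation for Spiking Attention

A neuron is linear until its first spike. We therefore use a bias to bring it to threshold at a chosen time, and let small weights decide whether it crosses.

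**Lemma 1 (Timed Threshold Gate).** *For every time $\tau\in\{1,\dots,T\}$, vector $w$ and scalar $b$, there is an LIF neuron that, on every train $x$, is silent before time $\tau$ and emits $\Theta(w\cdot z_\tau(x)+b)$ at time $\tau$.*

*Proof.* Let $g_t=1+\beta+\dots+\beta^{t-1}$, which is strictly increasing in $t$. Use the current $I_t=\eta\,w\cdot x_t+(v+\eta b)/g_\tau$ with $\eta>0$. If there is no spike before time $t$, then (2) gives

$$u_t=v\,\frac{g_t}{g_\tau}+\eta\Big(w\cdot z_t(x)+b\,\frac{g_t}{g_\tau}\Big).$$

For $t<\tau$ the first term is less than $v$. There are finitely many trains, so a small enough $\eta$ keeps $u_t<v$ for all $x$ and all $t<\tau$. Then $u_\tau-v=\eta\,(w\cdot z_\tau(x)+b)$. ∎

**Lemma 2 (Lookup Table).** *Let $\mathcal X$ be a set of $N\ge2$ trains. There is a network of three LIF layers whose output on each $x\in\mathcal X$ is zero before time $T$, and whose outputs $e(x)$, $x\in\mathcal X$, at time $T$ are linearly independent. Hence every vector-valued function on $\mathcal X$ has the form $x\mapsto e(x)\mathbf W$.*

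*Proof.* **Stage 1 (Separate).** Take two distinct trains $x,x'\in\mathcal X$, and let $\tau$ be the first time they differ. Then $z_\tau(x)-z_\tau(x')=x_\tau-x'_\tau\ne0$. By Lemma 1, some neuron first fires at time $\tau$ on $x$ and is silent through time $\tau$ on $x'$. The first layer has one such neuron for each pair.

**Stage 2 (Hold).** Feed each of these neurons into its own second-layer neuron, with weight $vT\beta^{-T}$ and no bias. That neuron is silent until its first input spike. From that step on it always fires: the spike contributes at least $vT$ to its potential, and all resets together subtract at most $v(T-1)$.

So the neuron for the pair $x,x'$ fires at all of the times $\tau,\dots,T$ on $x$, and only at times after $\tau$ on $x'$. Its two traces at time $T$ differ. Therefore the trace $\zeta(x)$ of the second layer at time $T$ is an injective function of $x$.

**Stage 3 (Sort).** Choose $w$ outside the finitely many hyperplanes $w\cdot(\zeta(x)-\zeta(x'))=0$. List the values of $w\cdot\zeta(x)$ as $a_1<\dots<a_N$. By Lemma 1, the $m$-th neuron of the third layer can stay silent before time $T$ and then emit $\Theta(w\cdot\zeta(x)-a_m)$. The resulting vectors are

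$$(1,0,\dots,0),\quad(1,1,0,\dots,0),\quad\dots,\quad(1,\dots,1),$$

which are linearly independent. ∎

Attention will add up codewords of the tokens. One-hot codewords would suffice for universality. Shorter ones keep the number of heads small.

**Lemma 3 (Distinct Sums).** *Let $G$ be a finite set and let $R\ge 2n\log_2|G|$ be an integer. There is a map $c:G\to\{0,1\}^R$ such that the sum $c(y_1)+\dots+c(y_n)$ determines the multiset $\{y_1,\dots,y_n\}$.*

*Proof.* Choose all bits of $c$ independently and uniformly. Two distinct multisets differ in the multiplicity of some $y$. Once the other codewords are fixed, at most one value of $c(y)$ makes their sums equal. So the sums agree with probability at most $2^{-R}$. There are fewer than $|G|^{2n}\le2^R$ pairs of multisets, so some $c$ separates all of them. ∎

**Theorem 4 (Exact Representation).** *Let $T,d_k\ge1$ and $G=\{0,\frac1T,\dots,1\}^d$. Let $F:G^n\to\mathbb R^{n\times d}$ be any equivariant map. There is a spiking transformer with six LIF layers and one attention layer of*

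$$H=n\left\lceil\frac{2nd\log_2(T+1)}{d_k}\right\rceil \tag{4}$$

*heads whose output on every binary input $\mathbf S^X$ is $F(\bar{\mathbf S}^X)$.*

*Proof.* Let $y_1,\dots,y_n\in G$ be the rows of $\bar{\mathbf S}^X$, and put $B=H/n$. Take $c$ from Lemma 3 with $R=Bd_k$, and cut it into blocks $c_1,\dots,c_B$ of length $d_k$.

**Step 1 (Encode).** The first three layers are those of Lemma 2, for the set of all trains with $d$ channels. A token with train $x$ now emits $e(x)$ at time $T$ and nothing earlier.

**Step 2 (Sum).** Use one head for each pair $(b,k)$ with $1\le b\le B$ and $1\le k\le n$. By Lemma 2 we can choose its weights so that, for all $x$,

$$e(x)\mathbf W^Q=e(x)\mathbf W^K=(v,0,\dots,0),\qquad e(x)\mathbf W^V=v\,c_b(\bar x).$$

Queries, keys and values are silent before time $T$. At time $T$, every query and key is $(1,0,\dots,0)$, and the value of token $j$ is $c_b(y_j)$. Thus every entry of $\mathbf A$ is $1/T$. By (3), the output neurons of every token receive the current

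$$\sigma_b/T^2,\qquad\text{where }\ \sigma_b=\sum_{j=1}^n c_b(y_j)\in\{0,\dots,n\}^{d_k}.$$

Give this head the output threshold $k/T^2$. Its first output step then marks the coordinates of $\sigma_b$ that are at least $k$. Together the heads determine all $\sigma_b$, and hence the multiset $\{y_1,\dots,y_n\}$.

**Step 3 (Decode).** The train that leaves the attention layer at token $i$ determines this multiset. Through the skip connection it also determines $y_i$.

These two data determine row $i$ of $F(\bar{\mathbf S}^X)$. Indeed, suppose that $\mathbf Y$ and $\mathbf Y'$ have the same multiset of rows and that $y_i=y'_j$. Then $\mathbf Y'=\mathbf{PY}$ for a permutation that moves row $i$ to row $j$. By equivariance, $F(\mathbf Y')_j=F(\mathbf Y)_i$.

So the desired output row is one fixed function of the token's outgoing train. Apply Lemma 2 to the set of outgoing trains that occur over all inputs and tokens. The final rates are the vectors of that lemma divided by $T$, so a linear readout gives this function exactly. ∎

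**Theorem 5 (Universal Approximation).** *Let $f$ and $\mathcal K$ satisfy Assumption 1, and let $0<\varepsilon\le1$ and $d_k\ge1$. There is a spiking transformer with $L=7$ layers,*

$$T=\lceil L_f^2\,nd/\varepsilon^2\rceil+1$$

*timesteps and $H$ heads as in (4), with the following properties.*

*(a) Under regular encoding, $\sup_{\mathbf X\in\mathcal K}\|f(\mathbf X)-f_{\rm spike}(\mathbf X)\|_F<\varepsilon$ for every choice of phases.*

*(b) Under Bernoulli encoding, $\sup_{\mathbf X\in\mathcal K}\mathbb E\|f(\mathbf X)-f_{\rm spike}(\mathbf X)\|_F^2<\varepsilon^2$.*

*(c) If $d_k\ge\max\{\sqrt d,\log_2(nd)\}$, then*

$$H\le(2L_f^2+9)\,\frac{n^2d}{\varepsilon^2},\qquad T\le(L_f^2+2)\,\frac{n\,d_k^2}{\varepsilon^2}.$$

*Proof.* **Step 1 (A Target on the Grid).** For $\mathbf Y\in G^n$, fix a nearest point $\pi(\mathbf Y)$ in $\mathcal K^*$. The average

$$F(\mathbf Y)=\frac1{n!}\sum_{\mathbf P}\mathbf P^{-1}f(\pi(\mathbf{PY}))$$

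is equivariant. Let $\mathbf X\in\mathcal K$. Since $\mathbf{PX}\in\mathcal K^*$, the triangle inequality gives $\|\pi(\mathbf{PY})-\mathbf{PX}\|_F\le2\|\mathbf Y-\mathbf X\|_F$. So each term of the average lies within $2L_f\|\mathbf Y-\mathbf X\|_F$ of $\mathbf P^{-1}f(\mathbf{PX})=f(\mathbf X)$. The network of Theorem 4 therefore satisfies

$$\|f(\mathbf X)-f_{\rm spike}(\mathbf X)\|_F\le2L_f\,\|\mathbf X-\bar{\mathbf S}^X\|_F \tag{5}$$

for every encoder and every realization of its spikes.

**Step 2 (Encoding Error).** Put $a=L_f\sqrt{nd}/\varepsilon$. Then $T\ge a^2+1\ge2a$. If $L_f=0$, the error is zero, so assume $L_f>0$.

Under regular encoding, (5) is less than $2L_f\sqrt{nd}/T=2a\varepsilon/T\le\varepsilon$ for every $\mathbf X$. The supremum is below $\varepsilon$ as soon as $T>2a$. This fails only for $a=1$, $T=2$. In that single case take $T=3$ instead, which still satisfies the bound $T\le a^2+2$ used below.

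Under Bernoulli encoding, the mean square of (5) is at most $L_f^2nd/T=a^2\varepsilon^2/T<\varepsilon^2$.

**Step 3 (Size).** We have $T\le a^2+2\le(L_f^2+2)nd/\varepsilon^2$, and $d\le d_k^2$ gives the bound on $T$. Since $\log_2r\le r$ for $r>0$,

$$\log_2(T+1)\le\log_2(nd)+\frac{L_f^2+3}{\varepsilon^2}\le d_k\,\frac{L_f^2+4}{\varepsilon^2}.$$

Substituting in (4) gives the bound on $H$. ∎

The value of $T$ in the statement is thus to be read as $3$ in the boundary case $L_f^2nd=\varepsilon^2$. Part (c) gives (1) with constants that depend only on $L_f$, and with a head dimension independent of $\varepsilon$. For any smaller $d_k$, even $d_k=1$, the bounds (1) still hold as $\varepsilon\to0$ with $n$ and $d$ fixed. For $\varepsilon>1$, use the network for $\varepsilon=1$.

## V. A Timestep Lower Bound

For independent spikes, the order of $T$ in Theorem 5 cannot be improved. This is the classical Bayes risk bound for a binomial proportion.

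**Theorem 6 (Optimality).** *Let $f(\mathbf X)=L_f\mathbf X$ and $\mathcal K=[0,1]^{n\times d}$. If any function of the Bernoulli spikes satisfies Theorem 5(b), then $T+2>L_f^2nd/(6\varepsilon^2)$.*

*Proof.* Draw $\mathbf X$ uniformly from the cube. The spike count $m$ of an entry is then uniform on $\{0,\dots,T\}$. Given all spikes, that entry has the distribution $\mathrm{Beta}(m+1,T-m+1)$. Its mean conditional variance is

$$\frac1{T+1}\sum_{m=0}^T\frac{(m+1)(T-m+1)}{(T+2)^2(T+3)}=\frac1{6(T+2)}.$$

Conditional expectation minimizes mean squared error. So every estimator of $f(\mathbf X)$ has average squared error at least $L_f^2nd/(6(T+2))$. ∎

## VI. Discussion

**Comparison of the proofs.** The argument of [1] approximates every operation of a conventional transformer, and so needs an error estimate for each operation and each layer. Here the hidden layers compute exactly, and (5) is the only approximation estimate. No exponential, division or ReLU circuit is built, and no convergence of spiking dynamics is needed.

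**The role of the encoder.** The statement in [1] does not specify how the randomness of the encoder is quantified. Part (a) proves its inequality for every outcome. Under Bernoulli encoding a probabilistic statement is unavoidable, since every spike pattern has positive probability at every interior input. Replacing $\varepsilon$ by $\varepsilon\sqrt\delta$ in part (b) gives error below $\varepsilon$ with probability at least $1-\delta$, by Markov's inequality.

Under regular encoding, (5) shows that any $T>2L_f\sqrt{nd}/\varepsilon$ suffices. The requirement $T=\Omega(1/\varepsilon^2)$, used for the spike-count bound in [1, Theorem 8], therefore does not follow from rate encoding alone. We neither use nor reprove that bound.

**A common threshold.** With larger heads, the output neurons can also have threshold $v$. Put $C=vT^2/g_T$. Take $T\ge n/\sqrt{v(1-\beta)}$, so that $C\ge n^2$, and take $d_k\ge C$. In head $(b,k)$, let the first $r=\lceil C/k\rceil$ query and key channels fire at time $T$. A coordinate with count $\sigma$ then receives the constant current $r\sigma/T^2$, so it fires at least once exactly when $r\sigma\ge C$. Since $(k-1)r<C\le kr$, this happens exactly when $\sigma\ge k$. The rest of the proof of Theorem 4 is unchanged.

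**Attention without time averaging.** Theorem 4 also holds for the per-timestep product $\mathbf S^Q_t(\mathbf S^K_t)^\top\mathbf S^V_t$ of [2]. The output current is then zero before time $T$ and equals $\sigma_b$ at time $T$, so threshold $k$ performs the same test.

**Limitations.** Like the theorem of [1], ours bounds depth, heads and timesteps only. The lookup tables have width up to $2^{O(ndT)}$, and they use exponentially large and small weights. The construction establishes expressivity. It gives no guarantee on training, energy use or robustness to noise in the membrane potential.

## VII. Conclusion

Three LIF layers make every function of a spike train linear, and one attention layer tells each token the multiset of all tokens. Together these facts give exact representation on spike counts. The universal approximation theorem of Guo, Wu and Yiu follows, with constant depth and a head count logarithmic in $1/\varepsilon$.
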